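# A Convex Observer for Large Non-Drying Motions of the Viscous Liquid-Tank System from the Level at One Wall

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the whole state of a liquid governed by the nonlinear viscous Saint-Venant system from the acceleration of its tank and the liquid level at one wall. We assume that the input and the initial slopes are bounded and that the level stays between two positive constants $H_{\min}$ and $H_{\max}$. No smallness is required. We prove incremental input/output-to-state stability at every exponential rate below $gH_{\min}/\mu$, where $g$ is gravity and $\mu$ is the viscosity. For each such rate we construct a moving-horizon observer that converges from any initial guess and is robust to noise and to unknown distributed forces. A Carleman weight makes its nonlinear least-squares problem strictly convex. The design and the constants depend on the assumed bounds, the rate and the viscosity. When the bounds allow tilted equilibria of depth close to $H_{\min}$, no estimator with the same robustness has a rate above $gH_{\min}/\mu$. Finally, for small viscosity we exhibit an input that sustains two different periodic motions, so the measurement cannot be omitted.

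**Keywords:** Saint-Venant model, nonlinear observers, detectability, Carleman estimates, moving-horizon estimation, PDEs.

## 1. Introduction

Boundary observers are well understood for many linear Partial Differential Equations (PDEs); see for instance [22]. For a nonlinear PDE far from equilibrium, the error equation has large coefficients that depend on the unknown state, and linear designs do not apply.

The tank with a viscous liquid is a clear instance of this difficulty. Karafyllis and Krstic [13] stabilized it by state feedback (see also [15], and [11] for a linearized viscous model). Karafyllis, Vokos and Krstic [14] then obtained output feedback laws that use the tank position and the level at both walls. They explain that the usual separation scheme is hard to apply, because there is no systematic way to estimate the infinite-dimensional state. They therefore estimate only the tank velocity and the liquid momentum. As they note, their momentum estimators are not true observers. The estimation error vanishes because the controller brings the liquid to rest.

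This paper solves the full estimation problem with a single level gauge. We consider motions of any amplitude whose input and initial slopes are bounded and whose level stays in an interval $[H_{\min},H_{\max}]\subset(0,\infty)$.

* The input and the level at one wall determine the state, with a linear gain and an exponentially fading memory. Every rate below $gH_{\min}/\mu$ is attained (Theorem 1). Sufficiently frequent samples of the level are enough (Corollary 1).
* An observer with a fixed horizon attains these rates from any initial guess. Each estimate requires one strictly convex minimization and the solution of one linear parabolic equation (Theorem 2).
* If the class contains the relevant tilted equilibria, no estimator that is equally robust to distributed forces exceeds the rate $gH_{\min}/\mu$ (Theorem 3).
* For small viscosity, the input alone does not determine the long-time motion (Theorem 4).

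The closest earlier results that we know are the following. The nonlinear Saint-Venant observers in [1,4] use measurements distributed in space. In the theory of determining nodes, Hoff and Ziane [12] showed that a sufficiently fine finite set of nodes determines the long-time behavior of a 1-D compressible Navier-Stokes flow. Kukavica [19] showed that two nodes suffice for the 1-D Ginzburg-Landau equation, which is semilinear and parabolic.

For compressible flow linearized at rest, Chowdhury, Ramaswamy and Raymond [8] identified an accumulation point of the spectrum that obstructs null controllability and limits the stabilization rate. A local nonlinear stabilization result is given in [7]. The Carleman methods of [9] and [6] avoid this obstruction by means of a through-flow and a moving control region, respectively. Neither is available in a closed tank with a fixed gauge. We are not aware of an earlier observer for large motions of a nonlinear system of compressible Navier-Stokes type that uses one scalar boundary measurement.

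Several of our tools are borrowed. We use the effective velocity of Bresch and Desjardins [5], as [13,14] do, and a splitting into a heat equation and an ODE similar to that of [6]. The Carleman computation follows Fursikov and Imanuvilov [10], and weights that do not degenerate at the initial time appear, for example, in [2]. The notion of detectability is that of Sontag and Wang [23]. The passage from detectability to a moving-horizon observer is standard in finite dimensions [18,21]. Convexification by Carleman weights is due to Klibanov (see [17], where the principal part is linear, and the related method in [3]).

The new ingredient is the weighted estimate of Lemma 2. It is uniform in the length of the time window, it is valid up to the present time, and it absorbs both the memory of the liquid and the nonlinearity of the principal part.

Section 2 describes the problem and Section 3 constructs the observer. Section 4 states the main results, and Section 5 shows that the gauge is needed. All proofs are in Section 6, and Section 7 concludes.

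**Notation.**

* $\|\cdot\|$ is the norm of $L^2(0,1)$ or of $(L^2(0,1))^3$, and $\|\cdot\|_\infty$ is the sup norm.
* The subscripts $t,x,m$ denote partial derivatives, and $u[t]$ is the profile of $u$ at time $t$.
* $Q_T=[0,T]\times[0,1]$, and $\iint$ denotes the integral over $Q_T$.

## 2. Description of the Problem

As in Section 6 of [14], we scale the tank length, the mean level and gravity to 1. In the frame of the tank, the level $h>0$ and the velocity $v$ satisfy

$$h_t+(hv)_x=0, \tag{2.1}$$

$$(hv)_t+\left(hv^2+\tfrac12h^2\right)_x=\mu(hv_x)_x+hf, \tag{2.2}$$

$$v(t,0)=v(t,1)=0,\qquad \int_0^1h(t,x)\,dx=1, \tag{2.3}$$

where $\mu>0$. In [14], $-f(t)$ is the acceleration of the tank. We let $f$ depend also on $x$, so that it may include unmodeled forces such as friction. The measured output is $h(t,0)$. The position and velocity of the tank form a double integrator, whose estimation is treated in [14] and plays no role here.

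**Definition 1:** A *motion* on $[0,T]$ is a solution of (2.1)-(2.3) with $h,v\in C^1(Q_T)$, $h>0$ and $v_{xx},f\in C^0(Q_T)$. Given constants $0<H_{\min}\le1\le H_{\max}$ and $F>0$, the motion is *admissible* if

$$H_{\min}\le h\le H_{\max},\qquad |f|\le F,\qquad \|h_x[0]\|_\infty+\|v_x[0]\|_\infty\le F. \tag{2.4}$$

The level bounds say that the liquid neither uncovers the bottom nor rises above the walls. The closed-loop solutions in [13,14] are admissible from any positive time on, for suitable constants. Here, however, the input is arbitrary and the liquid need not come to rest.

We fix $\mu,H_{\min},H_{\max},F$. Constants may depend on these four numbers, but never on the motion or on the length of the time interval. The objective is to reconstruct $(h[t],v[t])$ from the past input and output.

## 3. Construction of the Observer

### 3.1. The Model in Mass Coordinates

Define $X(t,m)$, for $m\in[0,1]$, by $\int_0^{X(t,m)}h(t,x)\,dx=m$. From now on $h,v,f$ are regarded as functions of $(t,m)$, unless we say otherwise. Then

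$$X_m=1/h,\qquad X_t=v,\qquad X(t,0)=0,\qquad X(t,1)=1, \tag{3.1}$$

$$h_t=-h^2v_m,\qquad v_t=\left(\mu h^2v_m-\tfrac12h^2\right)_m+f. \tag{3.2}$$

By (3.2), the effective velocity $u:=v+\mu h_m$ satisfies $u_t=-hh_m+f$. Since $h_m=-X_{mm}/X_m^2$, we obtain

$$N_1(X,u):=\frac{X_m^2}{\mu}(X_t-u)-X_{mm}=0,\qquad N_2(X,u):=u_t+\frac{u-X_t}{\mu X_m}=f. \tag{3.3}$$

We take as the state

$$S(t):=(X_m[t],u[t],v[t])\in(L^2(0,1))^3. \tag{3.4}$$

For two admissible motions, $\|S-\tilde S\|$ is equivalent to the $H^1\times L^2$ distance between $(h,v)$ and $(\tilde h,\tilde v)$ in mass coordinates.

For $B>0$, let $\mathcal K_T$ be the convex set of pairs $(X,u)$ on $Q_T$ such that $X_m$ is Lipschitz, $X(t,0)=0$, $X(t,1)=1$, and

$$H_{\max}^{-1}\le X_m\le H_{\min}^{-1},\qquad |X_{mm}|,\ |X_{tm}|,\ |u|,\ |u_t|\le B\quad\text{a.e.} \tag{3.5}$$

These conditions imply $|X_t|\le B$.

**Lemma 1:** *There exists $B>0$ such that $(X,u)\in\mathcal K_T$ for every $T>0$ and every admissible motion on $[0,T]$.*

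We fix this value of $B$.

### 3.2. Ideas for the Construction

The first equation in (3.3) is parabolic in $X$, and both $X$ and $X_m$ are known at $m=0$. A weight that decreases steeply away from the gauge should therefore make the lower-order terms of the error equation harmless, however large they are.

The second equation is an ODE along each particle, damped at the rate $h/\mu\ge H_{\min}/\mu$. Its energy estimate tolerates any dependence of the weight on $m$, provided that the weight does not grow too fast in time. The classical Carleman weight violates this condition near the initial time. It also vanishes at the final time, where the estimate is wanted. We use instead

$$\Omega(t,m):=\exp\left(-2s\Big(1+\frac1{T-t}\Big)\big(2-e^{-\gamma m}\big)\right)+\delta\exp\big(\gamma^2\min(T-t,1)\big), \tag{3.6}$$

where $\gamma,s,\delta>0$ and $\delta e^{\gamma^2}\le1$. The first term is taken to be zero at $t=T$. The weight is non-increasing in $t$ and satisfies $\delta\le\Omega\le2$.

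**Lemma 2:** *For every $A\ge1$ and $\varepsilon>0$ there exist $\gamma,s,\delta$ as above and $C>0$ with the following property. Let $T>0$, and let $\rho$ be Lipschitz on $Q_T$ with $A^{-1}\le\rho\le A$ and $|\rho_t|,|\rho_m|\le A$. If $Z_m$ is Lipschitz on $Q_T$ and $Z(t,0)=Z(t,1)=0$, then*

$$\iint\Omega\left(Z^2+Z_m^2+|Z_tZ_m|\right)\le\varepsilon\iint\Omega\,(\rho Z_t-Z_{mm})^2+C\left(\int_0^TZ_m^2(t,0)\,dt+\|Z_m[0]\|^2\right). \tag{3.7}$$

The term $|Z_tZ_m|$ is what yields convexity despite the quasilinear principal part.

### 3.3. The Observer

The observer receives two measurable signals: a nominal input $\hat f(t)\in[-F,F]$ and a reading $y(t)\in[H_{\min},H_{\max}]$ of $h(t,0)$. It starts from an arbitrary guess $\hat S(0)\in(L^2(0,1))^3$. Its parameters are $\alpha,\gamma,s,\delta,K,T_0>0$ and a tolerance $\eta\ge0$.

To compute $\hat S(t)$ for $t>0$, set $T=\min(t,T_0)$ and $(\bar\tau,\bar u,\bar v)=\hat S(t-T)$. Shift time so that the window $[t-T,t]$ becomes $[0,T]$.

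**Step 1:** Find $(\hat X,\hat u)\in\mathcal K_T$ with $J(\hat X,\hat u)\le\inf_{\mathcal K_T}J+\eta^2$, where

$$\begin{aligned}J(X,u):={}&\iint e^{2\alpha t}\Omega\left(N_1(X,u)^2+(N_2(X,u)-\hat f)^2\right)\\&+K\left(\int_0^Te^{2\alpha t}\Big(X_m(t,0)-\frac1{y(t)}\Big)^2dt+\|X_m[0]-\bar\tau\|^2+\|u[0]-\bar u\|^2\right).\end{aligned} \tag{3.8}$$

**Step 2:** With $\hat h=1/\hat X_m$, find the weak solution of the linear problem

$$\hat v_t=\left(\mu\hat h^2\hat v_m-\tfrac12\hat h^2\right)_m+\hat f+(\alpha+1)(\hat X_t-\hat v),\qquad \hat v(t,0)=\hat v(t,1)=0,\qquad \hat v[0]=\bar v. \tag{3.9}$$

**Step 3:** Set $\hat S(t)=(\hat X_m[T],\hat u[T],\hat v[T])$.

## 4. Main Results

**Theorem 1 (Detectability from One Wall):** *For every $\lambda\in(0,H_{\min}/\mu)$ there exists $M>0$ with the following property. For any two admissible motions $(h,v)$ and $(\tilde h,\tilde v)$ on $[0,t]$, with forces $f$ and $\tilde f$, the distance $d=\|S-\tilde S\|$ satisfies*

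$$d(t)^2\le Me^{-2\lambda t}d(0)^2+M\int_0^te^{-2\lambda(t-r)}\left(|h(r,0)-\tilde h(r,0)|^2+\|f[r]-\tilde f[r]\|^2\right)dr. \tag{4.1}$$

**Corollary 1 (Sampled Level):** *For every $\lambda\in(0,H_{\min}/\mu)$ there exist $\Delta,M>0$ such that any two admissible motions with the same input $f=f(t)$ satisfy*

$$d(t)\le Me^{-\lambda t}d(0)+M\max_{0\le j\Delta\le t}e^{-\lambda(t-j\Delta)}|h(j\Delta,0)-\tilde h(j\Delta,0)|, \tag{4.2}$$

*where $j$ runs over the integers.*

**Theorem 2 (Convex Observer):** *For every $\lambda\in(0,H_{\min}/\mu)$ there exist $\alpha,\gamma,s,\delta,K,T_0,M>0$ with the following properties.*

**(P1)** *For all data as in Section 3.3, the functional $J$ is strictly convex on $\mathcal K_T$ and has a unique minimizer.*

**(P2)** *For every admissible motion on $[0,t]$, every initial guess and every $\eta\ge0$,*

$$\|S(t)-\hat S(t)\|^2\le Me^{-2\lambda t}\|S(0)-\hat S(0)\|^2+M\int_0^te^{-2\lambda(t-r)}n(r)^2\,dr+M\eta^2, \tag{4.3}$$

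*where $n(r)^2:=|y(r)-h(r,0)|^2+\|f[r]-\hat f(r)\|^2$.*

**Theorem 3 (The Limit on the Rate):** *Suppose that $H_{\min}<1$, $H_{\max}\ge2-H_{\min}$, $F\ge2$ and $\lambda>H_{\min}/\mu$. Then (4.1) fails for every $M$, even for motions whose levels agree at both walls. Moreover, no rule that computes $\hat S(t)$ from $\hat S(0),\hat f,y$ satisfies (4.3) with $\eta=0$ for all admissible motions.*

**Remarks: (a)** The estimate converts to the original variables. Assign the level $1/\hat X_m$ and the velocity $\hat v$ to the point $x=\hat X$. We have $|X-\hat X|\le\|S-\hat S\|$, and the true profiles are uniformly Lipschitz by Lemma 1. Hence the level and velocity errors in $L^2(dx)$ are at most $C\|S-\hat S\|$.

**(b)** The liquid momentum equals $\int_0^1v\,dm$. Thus $\int_0^1\hat v\,dm$ is a true observer of the momentum, although an infinite-dimensional one. The liquid enters the state feedback law of [13] only through $\int_0^1(u+v)\,dm$. With exact data and $\eta=0$, this quantity is recovered with an exponentially vanishing error along every admissible motion, whatever the controller gains.

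**(c)** By Theorem 1, one wall is a determining node. If two admissible motions have the same input $f(t)$ and the difference of their levels at that wall tends to zero, then $d(t)\to0$.

**(d)** In physical units the limiting rate is $gH_{\min}/\mu$. Theorem 3 concerns estimates that are robust to distributed forces, and its proof uses arbitrarily small $x$-dependent perturbations of the force.

## 5. Can a Robot Predict the Sloshing Without a Gauge?

A robot knows the acceleration that it applies, and the liquid is viscous. One might hope that the liquid forgets its initial state, so that simulating (2.1)-(2.3) would already give an observer. This fails even for gentle inputs.

**Theorem 4 (One Input, Two Motions):** *For every $\varepsilon>0$ there exists $\mu_0>0$ such that the following holds for each $\mu\in(0,\mu_0)$. There is an input $f(t)$, equal to a constant plus a sinusoid, with $|f|\le\varepsilon$, for which (2.1)-(2.3) has two different time-periodic motions. They have the same period and satisfy $|h-1|\le\varepsilon$.*

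The constant part of the input tilts the surface and detunes the sloshing frequencies. The sinusoid has twice the lowest frequency and excites the lowest mode parametrically, as in Faraday's experiment (see [20]). The response has twice the period of the input, so it can occur with either of two phases. Both motions are admissible for suitable constants, and no estimate computed from the input alone converges to both. By Theorem 2, one gauge tells them apart.

## 6. Proofs

**Proof of Lemma 1:** From (3.2) and $u_t=-hh_m+f$ we obtain the energy identity (compare Lemma 2 in [13])

$$\frac{d}{dt}\int_0^1\left(\tfrac12u^2+\tfrac12v^2+h\right)dm=-\mu\int_0^1\left(hh_m^2+h^2v_m^2\right)dm+\int_0^1f(u+v)\,dm .$$

By (2.4) and Poincaré's inequality, the dissipation dominates a positive multiple of $\|u\|^2+\|v\|^2$. Hence $\|u[t]\|+\|v[t]\|\le C$.

In the variables $(t,x)$, equation (2.2) reads

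$$v_t-\mu v_{xx}=G:=(u-2v)v_x-h_x+f,\qquad h_x=h(u-v)/\mu .$$

Therefore $\|G[t]\|\le C(1+\|v_x[t]\|_\infty)$. The Dirichlet heat semigroup $E(t)$ satisfies $\|(E(t)p)_x\|_\infty\le Ct^{-3/4}\|p\|$. It also satisfies $\|(E(t)p)_x\|_\infty\le\|p_x\|_\infty$ when $p(0)=p(1)=0$. Add $\Lambda v$, with $\Lambda>0$, to both sides of the equation and apply Duhamel's formula. For $D=\max_{Q_T}|v_x|$ we get

$$D\le F+C\Lambda^{-1/4}(1+D+\Lambda).$$

A large fixed $\Lambda$ gives $D\le C$, and hence $|v|\le C$.

Along particles, $u_t=-(h/\mu)(u-v)+f$ with $h\ge H_{\min}$. Thus $u$ and $u_t$ are bounded. Finally, $X_{tm}=v_x/h$ and $X_{mm}=(v-u)/(\mu h^2)$ are bounded. ◁

**Proof of Lemma 2:** Write $\mathcal PZ=\rho Z_t-Z_{mm}$ and $\mathcal Q=Z^2+Z_m^2+|Z_tZ_m|$. Let $\mathcal B_0$ be the last bracket in (3.7). Fix $\gamma=\max(8A^2,40A^2/\varepsilon)$. Constants denoted by $C_\gamma$ depend only on $A$ and $\gamma$.

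*Step 1: the Carleman part.* For $s\ge1$ set

$$\kappa(t)=s\Big(1+\frac1{T-t}\Big),\quad \psi(m)=2-e^{-\gamma m},\quad w=e^{-\kappa\psi},\quad \beta=\kappa\psi',\quad W=wZ .$$

Then $\beta_m=-\gamma\beta$ and $C_\gamma^{-1}\kappa\le\beta\le C_\gamma\kappa$. Moreover,

$$\kappa\ge s,\qquad 0\le\kappa'\le\kappa^2/s,\qquad 0\le\kappa''\le2\kappa^3/s^2. \tag{6.1}$$

Since $\psi\ge1$, each product $\kappa^jw$ is bounded independently of $T$ and vanishes as $t\to T$.

A direct computation gives $w\mathcal PZ=P_1+P_2+\gamma\beta W$, where

$$P_1=-W_{mm}-qW,\qquad P_2=\rho W_t-2\beta W_m,\qquad q=\beta^2-\rho\kappa'\psi .$$

Integrating by parts and using $W(t,0)=W(t,1)=0$, we obtain

$$\begin{aligned}\iint P_1P_2={}&\gamma\iint\left(\beta W_m^2+3\beta^3W^2\right)+\int_0^T\big[\beta W_m^2\big]_{m=0}^{m=1}dt-\frac12\int_0^1\rho\left(W_m^2-qW^2\right)\Big|_{t=0}dm\\&+\iint\left(\rho_mW_mW_t-\tfrac12\rho_tW_m^2+\left(\tfrac12(q\rho)_t+(\rho\kappa'\psi\beta)_m\right)W^2\right).\end{aligned}$$

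The term at $m=1$ is non-negative. The terms at $m=0$ and $t=0$ are bounded by $C_\gamma\mathcal B_0$. By (6.1),

$$|(q\rho)_t|+|(\rho\kappa'\psi\beta)_m|\le C_\gamma\beta^3/s,\qquad |\rho_t|+A^4\le C_\gamma\beta/s .$$

Since $\rho W_t=P_2+2\beta W_m$, we also have

$$|\rho_mW_mW_t|\le\tfrac14P_2^2+(A^4+2A^2\beta)W_m^2 .$$

Let $I=\iint(\beta W_m^2+\beta^3W^2)$. These bounds give

$$\iint(P_1+P_2)^2\ge\frac12\iint P_2^2+\left(2\gamma-4A^2-\frac{C_\gamma}{s}\right)I-C_\gamma\mathcal B_0 .$$

The left side is at most $2\iint w^2(\mathcal PZ)^2+C_\gamma I/s$. Fix $s$ so large that $\beta\ge\gamma$, $\kappa'\psi\le\beta^2$ and

$$\frac12\iint P_2^2+\gamma I\le2\iint w^2(\mathcal PZ)^2+C_\gamma\mathcal B_0. \tag{6.2}$$

Put $G=|W_m|+\beta|W|$, so that $\iint\beta G^2\le2I$. From $wZ_m=W_m+\beta W$ and $wZ_t=W_t+\kappa'\psi W$ we get

$$w|Z|\le G,\qquad w|Z_m|\le G,\qquad w|Z_t|\le A|P_2|+2A\beta G .$$

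Therefore $w^2\mathcal Q\le AP_2^2/\gamma+5A\beta G^2$, and (6.2) yields

$$\iint w^2\mathcal Q\le\frac{20A}{\gamma}\iint w^2(\mathcal PZ)^2+C_\gamma\mathcal B_0. \tag{6.3}$$

*Step 2: the end of the window.* Multiplying $\mathcal PZ$ by $Z_t$ and integrating in $m$ gives

$$\frac d{dt}\|Z_m\|^2+A^{-1}\|Z_t\|^2\le A\|\mathcal PZ\|^2. \tag{6.4}$$

Let $\theta(t)=\exp(\gamma^2\min(T-t,1))$ and $T_1=\max(T-1,0)$. Then $\theta'=-\gamma^2\theta$ on $(T_1,T)$ and $\theta'=0$ on $(0,T_1)$. Multiply (6.4) by $\theta$, integrate in time, and use

$$\int_0^1\mathcal Q\,dm\le\frac{3A}{\gamma}\left(A^{-1}\|Z_t\|^2+\gamma^2\|Z_m\|^2\right).$$

The result is

$$\iint\theta\mathcal Q\le\frac{3A^2}{\gamma}\iint\theta(\mathcal PZ)^2+C_\gamma\mathcal B_0+C_\gamma\int_0^{T_1}\|Z_m\|^2dt. \tag{6.5}$$

For $t<T_1$ we have $w^2\ge e^{-8s}$. Choose $\delta\le e^{-\gamma^2}$ so small that $\delta$ times the last term of (6.5) is at most $\frac12\iint w^2\mathcal Q$. Since $\Omega=w^2+\delta\theta$, adding (6.3) and $\delta$ times (6.5) gives

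$$\frac12\iint\Omega\mathcal Q\le\frac{20A^2}{\gamma}\iint\Omega(\mathcal PZ)^2+C_\gamma\mathcal B_0 .$$

This implies (3.7). ◁

The next lemma couples Lemma 2 with the ODE. We write $\|p\|_*^2=\iint e^{2\alpha t}\Omega p^2$.

**Lemma 3:** *Let $A\ge1$, $\alpha\in(0,H_{\min}/\mu)$ and $\varepsilon>0$. There exist $\gamma,s,\delta,C>0$, independent of $T$, with the following property. Let $\rho,Z$ be as in Lemma 2, let $H_{\min}/\mu\le b\le A$ and $|b_t|\le A$, and let $U,U_t\in L^\infty(Q_T)$. Suppose that*

$$|\rho Z_t-Z_{mm}|\le|r_1|+A(|U|+|Z_m|),\qquad |U_t+b(U-Z_t)|\le|r_2|+A|Z_m| \tag{6.6}$$

*for some $r_1,r_2\in L^2(Q_T)$. Define*

$$\mathcal R=\|r_1\|_*^2+\|r_2\|_*^2,\qquad \mathcal B=\int_0^Te^{2\alpha t}Z_m^2(t,0)\,dt+\|Z_m[0]\|^2+\|U[0]\|^2 .$$

*Then*

$$\iint e^{2\alpha t}\Omega\,|Z_m|\left(|Z_m|+|Z_t|+|U|\right)\le\varepsilon\mathcal R+C\mathcal B, \tag{6.7}$$

$$e^{2\alpha T}\left(\|Z_m[T]\|^2+\|U[T]\|^2\right)+\|Z_m\|_*^2+\|Z_t\|_*^2+\|U\|_*^2\le C(\mathcal R+\mathcal B). \tag{6.8}$$

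**Proof:** Below, $C_1,C_2,C_3$ do not depend on the parameters of the weight. Set

$$\mathcal E=\|Z\|_*^2+\|Z_m\|_*^2,\qquad \mathcal E'=\iint e^{2\alpha t}\Omega|Z_tZ_m| .$$

The function $R=U-bZ$ satisfies $R_t+bR=G$, where

$$G=U_t+b(U-Z_t)-(b_t+b^2)Z,\qquad |G|\le|r_2|+2A^2(|Z|+|Z_m|).$$

With $c=H_{\min}/\mu-\alpha>0$, it follows that $(e^{2\alpha t}R^2)_t\le e^{2\alpha t}(-cR^2+G^2/c)$. Multiply by $\Omega$ and integrate. Since $\Omega_t\le0$, we get

$$\delta e^{2\alpha T}\|R[T]\|^2+c\|R\|_*^2\le2\|R[0]\|^2+c^{-1}\|G\|_*^2. \tag{6.9}$$

Consequently,

$$\|U\|_*^2\le C_1(\mathcal R+\mathcal B+\mathcal E). \tag{6.10}$$

Choose the weight by Lemma 2, with a number $\varepsilon_1\in(0,1)$ in place of $\varepsilon$, and apply (3.7) to $e^{\alpha t}Z$. Using (6.6) and (6.10), we find

$$\mathcal E+\mathcal E'\le C_2\varepsilon_1(\mathcal R+\mathcal E)+C\mathcal B .$$

If $C_2\varepsilon_1\le1/2$, then $\mathcal E+\mathcal E'\le2C_2\varepsilon_1\mathcal R+C\mathcal B$. It follows that

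$$\|Z_m\|_*\|U\|_*\le\varepsilon_1^{-1/2}\mathcal E+\varepsilon_1^{1/2}\|U\|_*^2\le C_3\varepsilon_1^{1/2}\mathcal R+C\mathcal B .$$

This proves (6.7) when $\varepsilon_1$ is small enough.

We now know that $\mathcal E$, $\|U\|_*^2$ and $\|\mathcal PZ\|_*^2$ are bounded by $C(\mathcal R+\mathcal B)$. Since $\delta\le\Omega\le2$, the rest of (6.8) follows from (6.9) and from (6.4) multiplied by $e^{2\alpha t}$. ◁

**Proof of Theorem 1:** We first prove an estimate that will also serve for Theorem 2.

Let $(X,u),(\hat X,\hat u)\in\mathcal K_T$. Set $Z=X-\hat X$, $U=u-\hat u$, $\rho=X_m^2/\mu$ and $b=1/(\mu X_m)$, and define $\hat\rho,\hat b$ in the same way. Then

$$\begin{aligned}r_1&:=N_1(X,u)-N_1(\hat X,\hat u)=\rho(Z_t-U)-Z_{mm}+(\rho-\hat\rho)(\hat X_t-\hat u),\\ r_2&:=N_2(X,u)-N_2(\hat X,\hat u)=U_t+b(U-Z_t)+(b-\hat b)(\hat u-\hat X_t).\end{aligned} \tag{6.11}$$

By (3.5), the hypotheses of Lemma 3 hold with a constant $A$ that depends only on $\mu,H_{\min},H_{\max},B$. Take any weight provided by that lemma.

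Suppose in addition that $(X,u)$ comes from an admissible motion. Suppose also that $\hat v$ solves (3.9) for some $\hat f\in L^2(Q_T)$ and $\bar v\in L^2(0,1)$. Then $V=v-\hat v$ satisfies

$$V_t=\left(\mu\hat h^2V_m+(h^2-\hat h^2)\left(\mu v_m-\tfrac12\right)\right)_m+f-\hat f-(\alpha+1)(V-Z_t).$$

Since $|v_m|\le B$, testing with $V$ gives

$$\frac d{dt}\|V\|^2+2\alpha\|V\|^2+\mu H_{\min}^2\|V_m\|^2\le C\left(\|Z_m\|^2+\|Z_t\|^2+\|f-\hat f\|^2\right). \tag{6.12}$$

Together with (6.8), this yields

$$e^{2\alpha T}\big\|S(T)-(\hat X_m,\hat u,\hat v)[T]\big\|^2\le C\left(\mathcal R+\mathcal B+\|v[0]-\bar v\|^2+\|f-\hat f\|_*^2\right). \tag{6.13}$$

To prove Theorem 1, take $\alpha=\lambda$ and $T=t$, and let the hatted functions be those of the second motion, with $\hat f=\tilde f$ and $\bar v=\tilde v[0]$. Equation (3.9) holds because $\tilde X_t=\tilde v$. Moreover, $r_1=0$, $r_2=f-\tilde f$ and $|Z_m(r,0)|\le H_{\min}^{-2}|h(r,0)-\tilde h(r,0)|$. Thus (6.13) gives (4.1). ◁

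**Proof of Corollary 1:** Let $\Delta\le1$ and $j\Delta\le r\le\min(t,(j+1)\Delta)$, and put $d_*=\max_{[j\Delta,r]}d$. For two motions we have $Z_t=V$. Hence (6.12) and the Cauchy-Schwarz inequality give

$$\|Z_m[r]-Z_m[j\Delta]\|\le C\Delta^{1/2}d_* .$$

The first equation in (3.3) gives $\|Z_{mm}\|\le Cd$. The inequality $\|p\|_\infty^2\le\|p\|^2+2\|p\|\|p'\|$ then yields

$$|Z_m(r,0)|\le|Z_m(j\Delta,0)|+C\Delta^{1/4}d_* .$$

Insert this in (4.1), written with a rate in $(\lambda,H_{\min}/\mu)$. The quantity $D=\max_{r\le t}e^{\lambda r}d(r)$ satisfies

$$D\le Cd(0)+C\max_{0\le j\Delta\le t}e^{\lambda j\Delta}|Z_m(j\Delta,0)|+C\Delta^{1/4}D,$$

with $C$ independent of $\Delta$. For small $\Delta$ the last term is absorbed, and (4.2) follows. ◁

**Proof of Theorem 2:** Fix $\alpha\in(\lambda,H_{\min}/\mu)$.

*Property (P1).* Consider a segment in $\mathcal K_T$ with direction $(Z,U)$. Let dots denote derivatives along the segment at one of its points $(X,u)$. With $\rho,b$ as before,

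$$\dot N_1=\rho(Z_t-U)-Z_{mm}+\frac{2X_m}{\mu}(X_t-u)Z_m,\qquad \dot N_2=U_t+b(U-Z_t)-\frac{u-X_t}{\mu X_m^2}Z_m .$$

After enlarging $A$, condition (6.6) holds with $r_i=\dot N_i$.

For fixed $X_m$, both $N_1$ and $N_2$ are linear in the remaining variables. Hence every term of $\ddot N_1$ and $\ddot N_2$ contains a factor $Z_m$. Also, $X_{mm}$ and $u_t$ have constant coefficients, so $Z_{mm}$ and $U_t$ do not appear in these second derivatives. Since $N_1$ and $N_2-\hat f$ are uniformly bounded on $\mathcal K_T$, we get

$$|N_1\ddot N_1|+|(N_2-\hat f)\ddot N_2|\le C_0|Z_m|\left(|Z_m|+|Z_t|+|U|\right),$$

where $C_0$ is independent of the weight, of $T$ and of the data.

Choose $\gamma,s,\delta,C$ by Lemma 3 with $\varepsilon=1/(2C_0)$, and set $K=C_0C+1$. By (6.7),

$$\tfrac12\ddot J=\mathcal R+K\mathcal B+\iint e^{2\alpha t}\Omega\left(N_1\ddot N_1+(N_2-\hat f)\ddot N_2\right)\ge\tfrac12\mathcal R+\mathcal B .$$

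By (6.8), $\ddot J\ge C^{-1}(\|Z_m\|_*^2+\|Z_t\|_*^2+\|U\|_*^2)$. Thus $J$ is strictly convex.

The set $\mathcal K_T$ is nonempty, closed, bounded and convex in the Hilbert norm given by the $L^2(Q_T)$ norms of $X,X_t,X_m,X_{mm},X_{tm},u,u_t$. On this set $J$ is convex and continuous, hence weakly lower semicontinuous. It therefore has a minimizer, which is unique.

*Property (P2).* Let $e(t)=\|S(t)-\hat S(t)\|$ and consider the window $[t-T,t]$. By Lemma 1, the restriction $(X,u)$ of the true motion belongs to $\mathcal K_T$. This and the equations of motion are all that the proof of (6.13) uses.

With $r_1,r_2$ as in (6.11), the triangle inequality gives

$$\mathcal R+K\mathcal B\le2J(X,u)+2J(\hat X,\hat u)\le4J(X,u)+2\eta^2 .$$

Since $N_1(X,u)=0$ and $N_2(X,u)=f$, we have

$$J(X,u)\le C\,e(t-T)^2+C\int_{t-T}^te^{2\alpha(r-t+T)}n(r)^2dr .$$

Hence (6.13) gives a constant $C_4\ge1$, independent of $T$, such that

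$$e(t)^2\le C_4e^{-2\alpha T}e(t-T)^2+C_4\int_{t-T}^te^{-2\lambda(t-r)}n(r)^2dr+C_4\eta^2. \tag{6.14}$$

Choose $T_0>0$ with $C_4e^{-2\alpha T_0}\le e^{-2\lambda T_0}$. Iterate (6.14) with $T=T_0$ until a time in $(0,T_0]$ is reached, and then apply it once more. This gives (4.3) with $M=C_4/(1-e^{-2\lambda T_0})$. ◁

The remaining two proofs use the tilted equilibria. For $|a|<2$, the input $f=a$ has the equilibrium $v=0$, $h=1+a(x-\frac12)$. In mass coordinates its level is

$$h_0(m)=\sqrt{(1-a/2)^2+2am},$$

and we set $X_0(m)=\int_0^mh_0^{-1}$. We also use (3.2) in the form

$$X_{tt}+\left(\tfrac12h^2+\mu h_t\right)_m=f,\qquad h=1/X_m. \tag{6.15}$$

**Proof of Theorem 3:** Choose $\lambda_1\in(H_{\min}/\mu,\lambda)$ and $a\in(0,2-2H_{\min})$ with $1-a/2<\mu\lambda_1$. Then $H_{\min}<h_0<H_{\max}$. Choose a nonzero $\chi\in C_c^\infty(0,1)$, supported where $h_0\le\mu\lambda_1$, with $a+8\|\chi\|_\infty<2$. Define

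$$\tilde X=X_0+Z,\qquad Z=j^{-2}\chi(m)e^{-h_0(m)t/\mu}\sin(jm),$$

and let $\tilde f$ be the force for which $\tilde X$ solves (6.15).

Fix $T$ and let $j\to\infty$. Uniformly on $Q_T$, the functions $Z_t,Z_{tt},Z_m,Z_{tm}$ are $O(1/j)$, while $Z_{mm}$ and $Z_{tmm}$ are bounded. Therefore

$$\tilde f=a-h_0^2\left(h_0Z_{mm}+\mu Z_{tmm}\right)+O(1/j)=a+O(1/j).$$

At $t=0$ we have $\tilde h_x=a+h_0^3\chi\sin(jm)+O(1/j)$ and $\tilde v_x=O(1/j)$. So the motion is admissible on $[0,T]$ for large $j$. Its levels at both walls are those of the equilibrium, and its distance from the equilibrium satisfies

$$d(t)^2\to\frac{\mu^2}{2}\int_0^1h_0^4\chi^2e^{-2h_0t/\mu}\,dm .$$

Thus (4.1) would imply $e^{-2\lambda_1T}\le Me^{-2\lambda T}$ for every $T$, which is false.

Now suppose that an estimator satisfies (4.3) with $\eta=0$. Give it the input, output and initial state of the equilibrium. Applied to the equilibrium, (4.3) shows that the estimate stays at the equilibrium. Applied to the perturbed motion, it gives the inequality just disproved. ◁

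**Proof of Theorem 4:**

*Step 1: choice of the tilt.* Let $\omega_n^2$ and $\phi_n$ be the eigenvalues and the real normalized eigenfunctions of $\mathcal S\phi=-(h_0^3\phi')'$ with Dirichlet conditions. The eigenvalues are simple, hence analytic in $a\in(-2,2)$ (see [16]). With a suitable choice of signs, $\phi_n\to\sqrt2\sin(n\pi m)$ in $C^1$ as $a\to0$.

For $a>0$, substitute $r=2\sqrt{h_0}/a$ and $\phi=h_0^{-3/4}\chi$. This transforms $\mathcal S$ unitarily into

$$-\frac{d^2}{dr^2}+\frac{3a^2}{16h_0}$$

on an interval $[r_0,r_0+\ell]$ with $\ell=1+O(a^2)$. Consequently,

$$\omega_n^2=\frac{n^2\pi^2}{\ell^2}+\frac{3a^2}{16}+O(a^3),\qquad \chi_2=\sqrt{\frac2\ell}\,\sin\frac{2\pi(r-r_0)}{\ell}+O(a^2)\ \text{ in }L^2. \tag{6.16}$$

For $k\ge2$, the analytic function $\omega_n^2-k^2\omega_1^2$ is not identically zero. Indeed, it is nonzero at $a=0$ if $n\ne k$, and it equals $\frac3{16}(1-k^2)a^2+O(a^3)$ if $n=k$. Hence, for all $a$ outside a countable set, $\omega:=\omega_1$ satisfies

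$$k\omega\ne\omega_n\qquad\text{for all }k\ge2,\ n\ge1. \tag{6.17}$$

For such $a$, let $\Phi=(\mathcal S-4\omega^2)^{-1}1$ and $\Gamma=\int_0^1h_0^4\Phi'(\phi_1')^2dm$. Since $h_0^{3/4}=\text{const}+\frac34a(r-r_0)+O(a^2)$, formula (6.16) gives

$$\int_0^1\phi_2\,dm=\int h_0^{3/4}\chi_2\,dr=-\frac{3\sqrt2}{8\pi}a+O(a^2),\qquad \omega_2^2-4\omega^2=-\frac9{16}a^2+O(a^3).$$

The other eigenvalues stay away from $4\omega^2$. Therefore $a\Phi\to\frac4{3\pi}\sin(2\pi m)$ in $H^1$, and $a\Gamma\to4\pi^2/3$. Fix a small $a\in(0,\varepsilon/2)$ that satisfies (6.17) and $\Gamma\ne0$. From now on, constants are independent of $\mu$.

*Step 2: the periodic problem.* We look for $X=X_0+\mu Y$ and $f=a+2\mu\,\mathrm{Re}(Ge^{2i\omega t})$. Here $G\in\mathbb C$, and $Y=\sum_{k\in\mathbb Z}Y_k(m)e^{ik\omega t}$ is real and vanishes at $m=0,1$. For $h=h_0/(1+\mu h_0Y_m)$, define $P$ and $Q$ by

$$\tfrac12h^2=\tfrac12h_0^2-\mu h_0^3Y_m+\mu^2P,\qquad h=h_0-\mu h_0^2Y_m+\mu^2Q .$$

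In terms of Fourier coefficients, (6.15) becomes

$$L_kY_k=f_k-\mu\left(P_k+ik\omega\mu Q_k\right)', \tag{6.18}$$

where

$$L_kp=-k^2\omega^2p-(c_kp')',\qquad c_k=h_0^3+ik\omega\mu h_0^2,$$

and $f_2=G$, $f_{-2}=\bar G$, $f_k=0$ otherwise.

Put $|p|_k=(1+|k|)\|p\|+\|p'\|$. Since $|p\tilde p|_{j+k}\le2|p|_j|\tilde p|_k$, the series with $\sum_ke^{|k|}|p_k|_k<\infty$ form a Banach algebra $\mathbb A$. We measure $Y$ by the norm of $Y_m$ in $\mathbb A$. On any fixed ball and for small $\mu$, the maps $Y\mapsto P$ and $Y\mapsto Q$ are Lipschitz into $\mathbb A$, uniformly in $\mu$. They satisfy

$$P=\tfrac32h_0^4Y_m^2+O(\mu),\qquad Q=h_0^3Y_m^2+O(\mu). \tag{6.19}$$

For $k\ne0$ and $z\in H^1(0,1)$, the Dirichlet problem $L_kp=-z'$ is uniquely solvable, and

$$|p'|_k\le\frac{C}{|k|\mu}\,|z|_k. \tag{6.20}$$

To see this, test the equation with $\bar p$, and set $\Lambda=\|z\|/(|k|\mu)$ and $\nu=1+|k|\mu$. The imaginary part gives $\|p'\|\le C\Lambda$, and also solvability by the Lax-Milgram lemma. The real part gives $k^2\|p\|^2\le C\nu\Lambda^2$. Finally,

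$$c_kp''=z'-k^2\omega^2p-c_k'p',\qquad |c_k|\ge\nu/C,\qquad |c_k'|\le C\nu .$$

Hence $\|p''\|\le C(\|z'\|/\nu+|k|\Lambda)$, which proves (6.20).

*Step 3: all equations but one.* Define

$$G_0=\frac{i\omega}{3\Gamma}\int_0^1h_0^2(\phi_1')^2dm,\qquad Y^0=2\,\mathrm{Re}\left(\phi_1e^{i\omega t}+G\Phi e^{2i\omega t}\right),$$

and restrict $G$ to the disc $|G-G_0|\le1$. Impose $\int_0^1Y_{\pm1}\phi_1\,dm=1$. For $k=\pm1$, keep for the moment only the component of (6.18) orthogonal to $\phi_1$.

Let $k_0\ge4$. For $|k|\le k_0$ we have $L_k=\mathcal S-k^2\omega^2+O(\mu)$ as an operator from $H^2\cap H_0^1$ to $L^2$. By (6.17), these operators have bounded inverses, uniformly for small $\mu$. For $k=\pm1$ this is understood on the orthogonal complement of $\phi_1$. For $|k|>k_0$ we use (6.20).

The equations take the form $Y=Y^{\rm lin}+\mathcal T(Y)$, where $Y^{\rm lin}=Y^0+O(\mu)$ and $\mathcal T$ collects the terms with $P$ and $Q$. On the unit ball around $Y^0$, the Lipschitz constant of $\mathcal T$ is at most

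$$C/k_0+C(k_0)\mu .$$

This is at most $1/2$ if we first fix $k_0$ large and then take $\mu$ small.

The leading terms in (6.19), evaluated at $Y^0$, contain only harmonics with $|k|\le4$. Hence $\mathcal T(Y^0)=O(\mu)$. The contraction principle gives a solution $Y=Y^0+O(\mu)$, uniformly in $G$, that depends continuously on $G$.

*Step 4: the remaining equation.* After division by $\mu$, the $\phi_1$-component of (6.18) for $k=1$ is

$$i\omega\int_0^1h_0^2Y_1'\phi_1'\,dm=\int_0^1\left(P_1+i\omega\mu Q_1\right)\phi_1'\,dm .$$

The equation for $k=-1$ is its conjugate. By (6.19), $P_1=3Gh_0^4\Phi'\phi_1'+O(\mu)$. So the equation reads $G=G_0+O(\mu)$, with a remainder that is continuous in $G$. Brouwer's theorem provides a solution for small $\mu$. Decreasing $\mu_0$ if necessary, we have $|f|\le\varepsilon$, $|h-1|\le\varepsilon$ and $h>0$.

*Step 5: conclusion.* The function $Y$ is smooth in $t$ with values in $H^2$. Thus $h,h_t,v,v_t,v_m$ are continuous. The function $u=v+\mu h_m$ is the periodic solution of the damped ODE $u_t+hu/\mu=hv/\mu+f$, so $u$ and $u_t$ are continuous. It follows that $h_m$, $h_{tm}$ and $v_{mm}=-(h_t/h^2)_m$ are continuous, and we have obtained a motion.

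A time shift by $\pi/\omega$ leaves $f$ unchanged and replaces $Y_1\ne0$ by $-Y_1$. The shifted motion is therefore a different motion with the same input. ◁

## 7. Concluding Remarks

Under the bounds (2.4), the level at one wall determines the whole state of the nonlinear viscous liquid-tank system up to an exponentially fading term. The state can be computed by convex minimization. The result does not rest on any stability of the observed motion, since by Theorem 4 motions with the same input need not approach each other.

Three questions remain open.

1) The weight parameters and the constant $M$ given by the proof are very large, particularly for small viscosity. We have not tested the observer numerically, and practical tuning rules are needed.

2) As in [14], the estimates concern classical solutions, whose existence for general data is not addressed. An extension to weak solutions would be useful.

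3) Theorem 3 shows that the guaranteed rate must deteriorate as $H_{\min}\to0$. It is not known whether one gauge still determines, at a slower rate or in a weaker norm, a motion that uncovers the bottom of the tank.
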